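# How Far the Ben-Tal–Charnes Duality Extends: Finite Filtrations and a Sharp Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize relative entropy subject to $Ap=b$, where $A$ is a bounded operator from a separable $L^1$ space to a Banach space. Call the data regular if some feasible density has bounded log-ratio to the prior. If the unconstrained dual is attained for a nonmeagre set of regular data, then the constraints are equivalent to finitely many conditional moment equations along a finite filtration. If $s\ge1$ stages of conditioning are needed, then for a generic feasible density the worst-case ratio of the optimal exponent to the feasible one, in sup norm, is at least $2s-1$. This bound is attained for every $s$.

---

Ben-Tal and Charnes [1] paired the minimization of relative entropy under finitely many moment constraints with an unconstrained concave program. For every summable positive prior, strict feasibility gives a dual solution. They closed with the remark that their theory carries over to constraints with values in a Hilbert space. The finite theory was later extended by Borwein and Lewis [2] and by Csiszár and Matúš [3]. For infinite systems, Borwein [4] gave examples in which the dual formula fails, while Csiszár [5] and Léonard [6] obtained representations in enlarged spaces of multipliers.

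We ask which infinite systems retain the original conclusion, with multipliers in the original dual space. The answer is that conditioning is the only way to have infinitely many constraints. If the dual is attained for a nonmeagre set of regular data, the system must be equivalent to finitely many equations prescribing $E[ph\mid\mathcal G_k]$, with *nested* σ-fields $\mathcal G_k$. Moreover, $s\ge1$ stages generically force an amplification of the exponent by at least $2s-1$, and flows on a forest show that this is exact. In particular, attainment fails generically for every Hilbert-valued operator of infinite rank. Throughout, $A$ is bounded, $L^1$ is separable, and "generic" is meant in the sense of Baire, with the prior allowed to vary.

The closest earlier work concerns matrices. Bounds for least squares projections that are uniform in the weights are due to Stewart [7] and to Ben-Tal and Teboulle [8]. An $\ell^2$ version is in [9], and the connection with circuits is surveyed in [10]. Briański et al. [11] proved that a finite rational matrix whose circuits have bounded $\ell^1$ norm is row-equivalent to one of bounded dual tree-depth. The idea of decomposing by repeated contraction of a longest circuit rests on a theorem of Seymour; see [12, 13].

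We use this idea, but three things must be added. Our hypothesis controls circuits only on sets of small measure, the decomposition must be measurable, and the exact constant requires two contractions per stage. A stage may contain several equations, so our count is not the tree-depth of [11].

The sections are as follows.

1. The problem and its regular data.
2. Preliminaries on circuits.
3. Dual attainment and an extension property.
4. Circuits on small sets.
5. The structure theorem and the lower bound.
6. The case of flows on a forest.
7. Further consequences.

## 1. THE PROBLEM AND ITS REGULAR DATA

Let $(T,\mathcal F,\mu)$ be a probability space with $L^1$ separable, $Y$ a real Banach space, and $A:L^1\to Y$ a bounded linear operator. A σ-finite measure is reduced to this case by multiplying all densities by one positive function. For functions, $\|\cdot\|$ is the $L^\infty$ norm. Put
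$$V=A^*Y^*\subset L^\infty,\qquad \mathcal P=\{u\in L^1:u>0\text{ a.e.}\}.$$
For $c\in\mathcal P$ and $b\in Y$, consider

$$\inf\Big\{\int p\log(p/c)\,d\mu:\ p\ge0,\ Ap=b\Big\},\tag{A}$$

$$\sup\Big\{\langle b,x\rangle-\int c\,e^{A^*x-1}d\mu:\ x\in Y^*\Big\}.\tag{B}$$

*Regular data* are pairs $(u,f)\in\mathcal P\times L^\infty$, representing $b=Au$ and $c=ue^{1-f}$. Thus $u$ is strictly feasible and its exponent $f=1+\log(u/c)$ is bounded. Since $\mathcal P$ is a $G_\delta$ in $L^1$, both $\mathcal P$ and $\mathcal P\times L^\infty$ are Baire spaces.

For regular data, (B) amounts to minimizing over $v\in V$ the functional
$$\Phi_{u,f}(v)=\int u\,\psi(v-f)\,d\mu,\qquad \psi(y)=e^y-1-y.$$
A minimizer $v(u,f)$ is unique if it exists, and then $ce^{v(u,f)-1}$ solves (A). Define the *amplification*
$$\alpha(u)=\sup_{f\ne0}\frac{\|v(u,f)\|}{\|f\|},$$
with $\alpha(u)=\infty$ if some minimizer fails to exist.

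We say that $A$ *has $s$ stages* if there are σ-fields $\{\emptyset,T\}=\mathcal G_0\subset\mathcal G_1\subset\dots\subset\mathcal G_s\subset\mathcal F$ and finite sets $H_0,\dots,H_s\subset L^\infty$ such that
$$Ap=0\iff E[ph\mid\mathcal G_k]=0\quad(h\in H_k,\ 0\le k\le s).$$
Equivalently, the spaces $L^\infty(\mathcal G_k)h$, $h\in H_k$, have the same weak\*-closed span as $V$. Let $s(A)\le\infty$ be the least such $s$. Finitely many moment constraints, as in [1], give $s(A)=0$.

## 2. PRELIMINARIES ON CIRCUITS

A *matroid* $M$ will mean a family $(e_t)_{t\in T}$ in a real vector space. A *relation* is a finitely supported $g$ with $\sum g(t)e_t=0$. Families with the same relations are identified.

A point $t$ is a *loop* if $e_t=0$, and a *coloop* if every relation vanishes at $t$. A *circuit* is a minimal dependent set with at least two points. The contraction $M/S$ is the family taken modulo the span of $S$, so the points of $S$ become loops. Two circuits are *skew* if their spans meet only in $0$. Equivalently, each remains a circuit when the other is contracted.

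We use two standard facts [14]. They hold for infinite $T$ because relations have finite support.

**(M1)** Being equal or lying in a common circuit is an equivalence relation. Its classes are the *components*. Their spans form a direct sum, so the restriction of a relation to a union of components is a relation.

**(M2)** Every circuit of $M/S$ is $J\setminus S$ for a circuit $J$ of $M$. Every coloop of $M/S$ is a coloop of $M$.

Lemma 2(i) below is Seymour's theorem, and Lemma 1 is a linear form of the estimate behind it. We include proofs because we also need Lemma 2(ii).

**Lemma 1.** *A component containing skew circuits $C,C'$ contains a circuit with at least $\lceil|C|/2\rceil+\lceil|C'|/2\rceil+1$ points.*

*Proof.* Choose a circuit $J$ meeting both, with $X=J\setminus(C\cup C')$ as small as possible. Restrict the matroid to $C\cup C'\cup X$. Let $g,g',r$ be relations with supports $C,C',J$. Skewness gives $X\ne\emptyset$. By minimality, deleting any $x\in X$ puts $C$ and $C'$ in different components.

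Every relation $r'$ that is nonzero at some $x\in X$ meets both $C$ and $C'$. Suppose, say, that it vanishes on $C'$. Subtract a multiple of $r'$ from $r$ to cancel $x$, delete $x$, and restrict the result to the component of $C'$. This gives a nonzero relation supported on a proper subset of $J$, which is impossible.

Hence a circuit omitting one point of $X$ omits all of $X$, and $g,g',r$ span all relations. Since $J$ meets $C$ without containing it, $r/g$ is not constant on $C$. Choose a value $\beta$ that it takes at least once and at most $|C|/2$ times. Choose $\beta'$ likewise for $C'$. Then $r-\beta g-\beta'g'$ vanishes at a point of $C$ and a point of $C'$, and it spans the relations vanishing at these two points. Its support is the required circuit. ∎

**Lemma 2.** *Let $C$ be a longest circuit of a component, with $m$ points.*

*(i) Circuits of $M/C$ inside that component have at most $m-1$ points.*

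*(ii) If $m\ge3$, then among any $m+1$ such circuits with $m-1$ points, two are not skew in $M/C$.*

*Proof.* Let $C'$ be such a circuit with at least $m-1$ points. If it were a circuit of $M$, it would be skew to $C$, and Lemma 1 would give a circuit with more than $m$ points. So by (M2), $|C'|=m-1$ and $C'\cup\{t\}$ is a circuit of $M$ for some $t\in C$. This proves (i).

In (ii), two of the circuits, $C'$ and $C''$, have the same $t$. Let $r',r''$ be the relations on $C'\cup\{t\}$ and $C''\cup\{t\}$ with coefficient $1$ at $t$. Suppose that $C',C''$ are skew in $M/C$. Then every relation of $M$ on $C'\cup C''$ has the form $\beta' r'|_{C'}+\beta''r''|_{C''}$, and $e_t\neq0$ forces $\beta'+\beta''=0$. Thus $r'-r''$ is supported on a circuit with $2m-2>m$ points, a contradiction. ∎

Call a set $X$ with at least two points *cohesive* if it is a component of $M/(T\setminus X)$. By (M1), every component of a contraction of $M$ that has at least two points is cohesive.

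**Lemma 3.** *Suppose that all circuits have at most $m$ points. If $X_1,\dots,X_n$ are cohesive, and $X_i$ meets $X_j$ exactly when $|i-j|\le1$, then $n<(2m+1)^m$.*

*Proof.* For $m=1$ there are no cohesive sets. In general, contract the complement of $\bigcup X_i$. By (M2) the union becomes one component. Contract a longest circuit $C$, so that by Lemma 2 all circuits have at most $m-1$ points. At most $2m$ of the sets meet $C$. The others remain cohesive and form at most $2m+1$ runs of consecutive indices. By induction,
$$n\le2m+(2m+1)\big((2m-1)^{m-1}-1\big)<(2m+1)^m.\qquad∎$$

## 3. DUAL ATTAINMENT AND AN EXTENSION PROPERTY

Let $K\ge1$ and $0<\delta\le1$. We say that $V$ satisfies $\mathrm{Ext}(K,\delta)$ if, whenever $v\in V$ and $\mu(D)\le\delta$, there is $v'\in V$ with
$$v'=v\ \text{ off }D,\qquad \|v'\|\le K\|v1_{T\setminus D}\|.\tag{1}$$
This is a local version of the lifting bounds in [10].

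The functional $\Phi_{u,f}$ is convex and $L^2$-continuous on balls of $L^\infty$. It is therefore weak\* lower semicontinuous on them. If $A$ has closed range, then $V=(\ker A)^\perp$ is weak\*-closed.

**Lemma 4.** *(i) If (B) is attained for a nonmeagre set of regular data, then $A$ has closed range and $V$ satisfies $\mathrm{Ext}(K,\delta)$ for some $K,\delta$.*

*(ii) If $K\ge1$ and $\alpha\le K$ on a nonmeagre subset of $\mathcal P$, the same conclusion holds with this $K$.*

*Proof.* (i) Let $\mathcal C_n$ consist of the $(u,f)\in L^1_+\times L^\infty$ for which $\Phi_{u,f}$ has a minimizer $A^*x$ over $V$ with $\|x\|_{Y^*}\le n$. Convergence of the data gives uniform convergence of the functionals on balls. Weak\* compactness and lower semicontinuity then show that $\mathcal C_n$ is closed.

Since $\mathcal P$ is dense in $L^1_+$, some $\mathcal C_n$ contains all $(u,f)\in L^1_+\times L^\infty$ with $\|u-u_0\|_1\le\eta$ and $\|f-f_0\|\le\eta$, where $u_0\in\mathcal P$ and $\eta>0$. Choose $\delta$ so that $\int_Du_0\,d\mu\le\eta$ when $\mu(D)\le\delta$.

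Given such a $D$, and $v\in V$ with $\|v1_{T\setminus D}\|\le\eta$, put
$$u=u_01_{T\setminus D},\qquad f_1=f_0+v1_{T\setminus D}.$$
Let $A^*x_0,A^*x_1$ be minimizers for $(u,f_0),(u,f_1)$ with $\|x_i\|_{Y^*}\le n$. We have $\Phi_{u,f_1}(w)=\Phi_{u,f_0}(w-v)$, and minimizers are unique off $D$. Hence $A^*(x_1-x_0)=v$ off $D$. Scaling gives (1). The case $D=\emptyset$ shows that $A^*$ is open onto its range, so $A^*$ and $A$ have closed range.

(ii) Since $\mathcal P$ has a countable base, the product of a nonmeagre subset with $L^\infty$ is nonmeagre, by the Kuratowski–Ulam theorem. So $V$ is weak\*-closed by (i). Consider the set of $u\in L^1_+$ such that every $\Phi_{u,f}$ has a minimizer of norm at most $K\|f\|$. As before, it is closed and contains a neighbourhood in $L^1_+$ of some $u_0\in\mathcal P$. For $\mu(D)$ small, the minimizer for $u=u_01_{T\setminus D}$ and $f=v1_{T\setminus D}$ satisfies (1). ∎

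**Lemma 5.** *Let $V$ be weak\*-closed and satisfy $\mathrm{Ext}(K,\delta)$. Then $\Phi_{u,f}$ has a minimizer on $V$ for all regular data. If $\delta=1$, its norm is at most $K\|f\|$. The same holds with $\psi(y)=y^2$.*

*Proof.* First let $w\in V$ and $a>0$ satisfy $\mu(|w|>a)\le\delta$. We construct $z\in V$ with
$$zw\ge0,\qquad z=0\text{ on }\{|w|\le a\},\qquad\|z-w\|\le Ka.\tag{2}$$
Put $y_0=w$. Given $y_n$, use (1) to choose $y_n'\in V$ equal to $y_n$ on $\{|y_n|\le a\}$, with $\|y_n'\|\le Ka$. Set
$$y_{n+1}=y_n+(y_n-y_n')/K.$$
This step changes nothing on $\{|y_n|\le a\}$ and preserves signs elsewhere, so it can be repeated. With $q=1+1/K$,
$$\|q^{-n-1}y_{n+1}-q^{-n}y_n\|\le aq^{-n-1}.$$
These bounds sum to $Ka$, and $z=\lim q^{-n}y_n$ satisfies (2).

Now let $w$ minimize $\Phi=\Phi_{u,f}$ on the ball of radius $R$ in $V$. Since $\Phi(w)\le\Phi(0)$ and $u>0$, there is $a>\|f\|$, independent of $R$, with $\mu(|w|>a)\le\delta$. If $\delta=1$, any $a>\|f\|$ will do.

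Suppose that $\|w\|>Ka$. Then $z\ne0$ in (2). For small $\tau>0$, the function $w-\tau z$ stays in the ball and lies strictly between $f$ and $w$ wherever $z\ne0$. It has a smaller value of $\Phi$, a contradiction. Hence $\|w\|\le Ka$. For $R>Ka$, convexity makes $w$ a global minimizer. ∎

**Lemma 6.** *Under the hypotheses of Lemma 5, let $0<\varepsilon\le\delta$. The weak\*-closed span $W_\varepsilon$ of $\{v\in V:\mu(v\ne0)\le\varepsilon\}$ has finite codimension in $V$.*

*Proof.* Applying (1) to $D=\{|v|>\|v\|_1/\varepsilon\}$ gives
$$\operatorname{dist}_\infty(v,W_\varepsilon)\le(K/\varepsilon)\|v\|_1\qquad(v\in V).\tag{3}$$
Let bars denote closure in $L^2$. By (3), $V\cap\overline{W_\varepsilon}=W_\varepsilon$. It therefore suffices to show that $\overline V\ominus\overline{W_\varepsilon}$ has finite dimension.

By Lemma 5, the orthogonal projection $Q$ onto $\overline V$ maps $L^\infty$ into $V$. By the closed graph theorem it has a finite norm $\Lambda$ on $L^\infty$. Symmetry gives $\|Qf\|_1\le\Lambda\|f\|_1$. For $g\in\overline V\ominus\overline{W_\varepsilon}$ and $f\in L^\infty$, (3) yields
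$$\Big|\int gf\,d\mu\Big|=\Big|\int g\,Qf\,d\mu\Big|\le(K\Lambda/\varepsilon)\|g\|_1\|f\|_1 .$$
So $\|g\|\le(K\Lambda/\varepsilon)\|g\|_2$. On a probability space, a subspace satisfying such an inequality is finite-dimensional, by Grothendieck's theorem [15, Theorem 5.2]. ∎

## 4. CIRCUITS ON SMALL SETS

In this section $V$ is weak\*-closed and satisfies $\mathrm{Ext}(K,\delta)$. Put $\ell=\lfloor K\rfloor+1$ and fix $K'$ with $K<K'<\ell$.

We first pass to a model in which functions can be evaluated at points. By closing off in countably many steps, choose a countable dense subalgebra $\mathcal A$ of the measure algebra and a countable $\mathbb Q$-subspace $V_0\subset V$ such that:

- $V_0$ contains an $L^1$-dense subset of the unit ball of $V$;
- $\{v>r\}\in\mathcal A$ for $v\in V_0$ and $r\in\mathbb Q$;
- (1) can be solved in $V_0$ when $v\in V_0$, $D\in\mathcal A$ and $\mu(D)\le\delta$.

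Replace $T$ by the Stone space of $\mathcal A$, with the induced Borel measure. This does not change the measure algebra. Now $T$ is compact, metrizable and zero-dimensional, and the norm closure $U\subset V$ of $V_0$ consists of continuous functions.

*Until the end of the proof of Theorem 1, the letter $D$ denotes a clopen set of measure at most $\delta$.* There are countably many such sets. Let $U(D)$ consist of the members of $U$ vanishing off $D$. We record two properties.

**(P1)** For these $D$, (1) holds within $U$ with constant $K'$.

Indeed, write $v=\sum_{n\ge0}v_n$ with $v_n\in V_0$ and $\sum_{n\ge1}\|v_n\|$ small, and extend each term. If $v$ vanishes off $D$, take $v'=0$.

**(P2)** For $\varepsilon\le\delta$, the weak\*-closed span of the $U(D)$ with $\mu(D)\le\varepsilon$ contains $W_{\varepsilon/2}$.

Indeed, let $\mu(v\neq0)\le\varepsilon/2$, and take a bounded sequence $v_n\in V_0$ tending to $v$ in $L^1$. For rational $r>0$ and large $n$, the set $D_n=\{|v_n|>r\}$ has measure at most $\varepsilon$. Then $v_n$ is within $Kr$ of $U(D_n)$.

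Let $M_D$ be the matroid of point evaluations on $U(D)$. Points outside $D$ are loops.

**Lemma 7.** *(i) Circuits of $M_D$ have at most $\ell$ points.*

*(ii) If $D\subset D'$, then $M_D=M_{D'}/(T\setminus D)$.*

*(iii) A bounded Borel function annihilated by all relations of $M_D$ belongs to $V$.*

*Proof.* Let $\gamma\neq0$ be an extreme point of the unit ball of the measures on $D$ that annihilate $U(D)$. We show that its support has at most $\ell$ points, starting from an argument of de Branges [16].

If $\varphi$ is bounded and $\varphi\gamma$ annihilates $U(D)$, then $\varphi$ is constant $|\gamma|$-a.e. To see this, reduce to $0<\varphi<1$ and apply extremality to $\gamma=\varphi\gamma+(1-\varphi)\gamma$. By Hahn–Banach, $U(D)$ is therefore dense in $\{w\in L^1(|\gamma|):\int w\,d\gamma=0\}$.

Let $B$ be clopen with $\beta=|\gamma|(B)\in(0,1)$. Choose $w$ in this hyperplane equal to $d\gamma/d|\gamma|$ off $B$, and choose $v_n\in U(D)$ tending to $w$ in $L^1(|\gamma|)$. For $\tau>0$, take clopen sets
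$$\{|v_n|\ge1+2\tau\}\subset D_n\subset\{|v_n|>1+\tau\}.$$
Then $|\gamma|(D_n\setminus B)\to0$. By (P1) there are $v_n'\in U(D)$ equal to $v_n$ off $D_n$, with norm at most $K'(1+2\tau)$. Hence
$$0=\int v_n'\,d\gamma\ge1-\beta-K'(1+2\tau)\beta-o(1).$$
So $\beta\ge1/(K'+1)>1/(\ell+1)$, which proves the assertion.

A normalized relation on a circuit is an extreme point, so (i) follows.

By Choquet's theorem, each annihilating measure $\lambda$ of norm one is a barycentre $\int\gamma\,d\rho(\gamma)$ of extreme points. This identity extends from continuous to bounded Borel test functions. A function as in (iii) thus vanishes off $D$ and is annihilated by every $p\in L^1$ that annihilates $U(D)$. It lies in the weak\* closure of $U(D)$, which proves (iii).

For (ii), a relation of $M_{D'}$ clearly restricts on $D$ to a relation of $M_D$. Conversely, let $g\ne0$ be a relation of $M_D$ supported in $D$. By (P1),
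$$|g(v)|\le K'\|g\|_{\ell^1}\|v1_{D'\setminus D}\|\qquad(v\in U(D')).$$
Hahn–Banach gives a measure $\nu$ on $D'\setminus D$ such that $\lambda=g+\nu$ annihilates $U(D')$. Normalize $\lambda$ and represent it as above. We have $|\lambda|\le\int|\gamma|\,d\rho$, and equality holds because the total masses agree. So almost every $\gamma|_D$ is supported on the finite set $\operatorname{supp}g$. Therefore $g$ is a finite linear combination of such restrictions, and it extends to a relation of $M_{D'}$. ∎

Put $L=(2\ell+1)^\ell$ and
$$\delta_\ell=\delta,\qquad\delta_{m-1}=\frac{\delta_m}{(\ell+2)(L+1)}.$$
For a finite list $a$ of points, $M_D/a$ denotes contraction of those points. A *fibre* of a map is one of its level sets.

**Lemma 8.** *There are Borel maps $C_m:T\to T^m\cup\{\emptyset\}$, $2\le m\le\ell$, with the following properties. Here $a_m=(C_\ell,\dots,C_{m+1})$, and $a_\ell$ is the empty list.*

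*(i) Let $1\le m\le\ell$ and $\mu(D)\le\delta_m$. A circuit of $M_D/a_m(t)$ containing $t$ has at most $m$ points, and $a_m$ is constant on it.*

*(ii) If $m\ge2$ and $\mu(D)\le\delta_{m-1}$, then $a_{m-1}$ is also constant on such a circuit.*

*(iii) If $m\ge3$, then $C_{m-1}$ takes at most $m+1$ values on each fibre of $a_{m-1}$ on which $C_m\ne\emptyset$.*

*Proof.* Property (i) for $m=\ell$ is Lemma 7(i). Assume (i) for some $m\ge2$. We construct $C_m$. Lemma 7(ii) and (M2) are used throughout.

Let $a=a_m(t)$. The *$m$-class* of $t$ consists of $t$ and the points reachable from it by a chain of overlapping circuits of matroids $M_D/a$ with $\mu(D)\le\delta_{m-1}$. The set $D$ may vary along the chain. By (i), the class lies in a fibre of $a_m$, so the classes partition $T$. Call one of these circuits *long* if it has $m$ points.

*Step 1. Two points of an $m$-class lie in one component of some $M_D/a$ with $\mu(D)\le L\delta_{m-1}$.*

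Join distinct points by a shortest chain of overlapping components $X_i$ of matroids $M_{D_i}/a$ with $\mu(D_i)\le\delta_{m-1}$. Nonconsecutive members are disjoint. If the chain had at least $L$ members, the first $L$ would contradict Lemma 3 in $M_{D_1\cup\dots\cup D_L}/a$. So we may take $D=\bigcup D_i$.

*Step 2. Let $C$ be a long circuit of an $m$-class. Let $J_1,\dots,J_r$, with $r\le m+1$, lie in that class, where $J_i$ is a circuit of $M_{D_i}/(a,C)$ and $\mu(D_i)\le\delta_{m-1}$. Then $|J_i|\le m-1$. If $m\ge3$, $r=m+1$ and all $|J_i|=m-1$, then for some $i\ne j$ the set $J_j$ meets the component of $J_i$ in $M_{D_i}/(a,C)$.*

Let $D'$ be the union of the set belonging to $C$, the sets $D_i$, and sets from Step 1 joining each $J_i$ to $C$. Its measure is at most $\delta_m$. In $N=M_{D'}/a$, the sets $C,J_1,\dots,J_r$ lie in one component. By (i), its circuits have at most $m$ points. Since $C$ is contained in a circuit of $N$, it is itself a longest circuit of that component. Each $J_i$ is contained in a circuit of $N/C$, so $|J_i|\le m-1$ by Lemma 2(i).

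In the case of equality the $J_i$ are circuits of $N/C$. By Lemma 2(ii), the spans of some $J_i$ and $J_j$ share a nonzero vector. The further contraction to $M_{D_i}/(a,C)$ is injective on the span of $J_i$, since $J_i$ remains a circuit. The spans therefore still share a nonzero vector, and (M1) gives the assertion.

*Step 3. A long circuit can be chosen in a Borel way from each class that has one.*

The rank of a tuple in $M_D$ is a lower semicontinuous function of the tuple. Hence the condition that a tuple $C$ lists a circuit of $M_D/a$ defines a Boolean combination of open sets in the variables $(a,C)$. This set is σ-compact. Taking projections and countable unions, the set of $(a,t,t')$ for which $t,t'$ are joined by a chain as above is also σ-compact.

Write the set of pairs $(a,C)$, where $C$ lists an $m$-point circuit of some $M_D/a$ with $\mu(D)\le\delta_{m-1}$, as a union of compact sets $\Gamma_1,\Gamma_2,\dots$, each belonging to a single $D$. Put
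$$S_n(t)=\{C:(a_m(t),C)\in\Gamma_n,\ C\text{ lies in the }m\text{-class of }t\}.$$

The set $S_n(t)$ is compact. Indeed, fix $C^0\in S_n(t)$ and let $(a,C)\in\Gamma_n$, where $a=a_m(t)$. If $C$ is not skew to $C^0$ in $M_D/a$, it belongs to the class by (M1). If it belongs to the class, it is not skew to $C^0$ by Step 2. So membership is the closed condition
$$\operatorname{rank}(a,C^0,C)\le\operatorname{rank}(a)+2m-3.$$

Embed $T^m$ homeomorphically in $\mathbb R$. Let $C_m(t)$ be the least element of the first nonempty $S_n(t)$, or $\emptyset$ if there is none. For $r\in\mathbb R$, the set $\{t:S_n(t)\cap(-\infty,r]\ne\emptyset\}$ is the preimage of a σ-compact set under $t\mapsto(a_m(t),t)$. Thus $C_m$ is Borel.

*Step 4. Verification.*

The map $C_m$ is constant on $m$-classes, which gives (ii). If $\mu(D)\le\delta_{m-1}$, a circuit of $M_D/a_{m-1}(t)$ through $t$ lies inside a circuit of $M_D/a_m(t)$, and hence inside the $m$-class of $t$. It has at most $m-1$ points, either because the class has no long circuit or by Step 2. This is (i) for $m-1$, so the construction continues.

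Finally, a fibre as in (iii) is a single $m$-class. Distinct nonempty values of $C_{m-1}$ on it lie in distinct $(m-1)$-classes. By the last assertion of Step 2, there are at most $m$ such values. ∎

## 5. THE STRUCTURE THEOREM AND THE LOWER BOUND

**Theorem 1.** *If $A$ has closed range and $V$ satisfies $\mathrm{Ext}(K,\delta)$ for some $\delta>0$, then*
$$s(A)\le\frac{K+1}{2}.$$

*Proof.* We use the notation of Section 4.

*Step 1. Gluing.* Let $m\geq2$ and $\mu(D)\le\delta_{m-1}$. Suppose that a bounded Borel function $z$ agrees, on each fibre of $a_{m-1}$, with a member of $U(D)$ that vanishes at the points of $a_m$. We claim that $z\in V$.

Let $g$ be a relation of $M_D$, and let $B$ be a fibre of $a_{m-1}$ on which $a_m=a$. By Lemma 8(ii), $B$ is a union of components of $M_D/a$. So $g1_B$ is a relation of $M_D/a$, and it annihilates $z$. Sum over the finitely many fibres meeting $\operatorname{supp}g$, and apply Lemma 7(iii).

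Let $\Omega$ be the set of points that are coloops of some $M_D$. It is Borel, because the loops and the points on circuits of each $M_D$ form a σ-compact set. By Lemma 7(iii) and weak\* closedness, $V$ contains $1_\Omega L^\infty$.

*Step 2. Elimination.* Let $n=2+\dots+\ell$. List the positions of $a_1(t)$ in order as $t_1,\dots,t_n$, leaving the $m$ positions of $C_m$ vacant when $C_m(t)=\emptyset$. If position $j$ belongs to $C_m$, put $\Sigma_j=\sigma(a_{m-1})$. Let $\Sigma_0$ be trivial.

Put $\varepsilon=\delta_1/(n+1)$. Enumerate as $z_1,z_2,\dots$ the union of countable dense subsets of the spaces $U(D)$ with $\mu(D)\le\varepsilon$.

For each $t$, carry out Gaussian elimination, starting from $z_i^0=z_i$. If position $j$ is vacant, or all $z_i^{j-1}$ vanish at $t_j$, put $w_j=0$ and $\beta_{ij}=0$. Otherwise let $w_j$ be the first $z_i^{j-1}$ not vanishing at $t_j$, scaled to norm one, and put $\beta_{ij}=z_i^{j-1}(t_j)/w_j(t_j)$. In both cases set
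$$z_i^j=z_i^{j-1}-\beta_{ij}w_j.$$
The coefficients at step $j$ are $\Sigma_j$-measurable functions of $t$. The function $z_i^j$ vanishes at $t_1,\dots,t_j$. Each $z_i^j$ and $w_j$ combines at most $n+1$ of the original functions. It therefore belongs to some $U(D)$ with $\mu(D)\le\delta_1$, where $D$ depends $\Sigma_j$-measurably on $t$.

Evaluate the functions constructed for $t$ at $t$ itself:
$$h_j(t)=w_j(t),\qquad r_{ij}(t)=z_i^j(t).$$
Then
$$|h_j|\le1,\qquad r_{i0}=z_i,\qquad r_{i,j-1}=\beta_{ij}h_j+r_{ij}.\tag{4}$$

We have $L^\infty(\Sigma_j)h_j\subset V$. To see this, split $T$ according to the countably many values of $D$, apply Step 1 to each piece, and sum.

Also, $r_{in}$ vanishes off $\Omega$. Indeed, by Lemma 8(i) with $m=1$, the point $t$ lies on no circuit of $M_D/a_1(t)$. If it is a loop there, then $r_{in}(t)=0$. Otherwise it is a coloop, and $t\in\Omega$ by (M2).

*Step 3. Only finitely many dimensions remain.* Let $Z\subset V$ be the weak\*-closed span of $1_\Omega L^\infty$ and the spaces $L^\infty(\Sigma_j)h_j$. We claim that $\varphi r_{ij}\in Z$ whenever $\varphi$ is $\Sigma_j$-measurable and the product is bounded.

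This holds for $j=n$. To pass from $j$ to $j-1$, multiply the last identity in (4) by $\varphi1_{\{|\varphi\beta_{ij}|\le R\}}$. The first term on the right is bounded and belongs to $Z$. The second is then bounded, so it belongs to $Z$ by induction. Let $R\to\infty$.

For $j=0$ we obtain $z_i\in Z$ for all $i$. By (P2) and Lemma 6, $V=Z+\operatorname{span}H_0$ for a finite set $H_0$.

*Step 4. Two contractions make one stage.* For each $m=\ell,\ell-2,\dots$ with $m\ge2$, we form one stage from the functions $h_j$ belonging to $C_m$ and $C_{m-1}$. If $m=2$, there is only $C_2$, and we use the σ-field $\sigma(a_1)$.

If $m\ge3$, put
$$\pi=\begin{cases}(a_{m-1},C_{m-1})&\text{where }C_m=\emptyset,\\ (a_{m-1},\emptyset)&\text{elsewhere,}\end{cases}\qquad \mathcal G=\sigma(\pi).$$
Then $\sigma(a_{m-1})\subset\mathcal G\subset\sigma(a_{m-2})$, so the σ-fields of successive stages are nested.

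A function $h_j$ belonging to $C_m$ vanishes where $C_m=\emptyset$. Hence $L^\infty(\Sigma_j)h_j=L^\infty(\mathcal G)h_j$.

For the functions belonging to $C_{m-1}$, Lemma 8(iii) shows that $a_{m-2}$ takes at most $m+1$ values on each fibre of $\pi$. By Lusin's theorem, after a null set is discarded the image of $(\pi,a_{m-2})$ is σ-compact. A Borel set whose sections have at most $m+1$ points is covered by $m+1$ Borel graphs (Lusin–Novikov, [17, §18]). So there are Borel maps $\theta_0,\dots,\theta_m$ and an a.e. partition into sets $B_0,\dots,B_m\in\sigma(a_{m-2})$, with $a_{m-2}=\theta_i(\pi)$ on $B_i$. Consequently
$$L^\infty(\Sigma_j)h_j=\sum_{i=0}^mL^\infty(\mathcal G)\,1_{B_i}h_j .$$

Finally, adjoin all measurable subsets of $\Omega$ to the σ-field of each stage $k\geq1$, and adjoin $1_\Omega$ to $H_1$. This adds exactly $1_\Omega L^\infty$ to the span. We have represented $V$ with $\lfloor\ell/2\rfloor\le(K+1)/2$ stages. ∎

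**Theorem 2.** *The following are equivalent.*

*(a) Problem (B) is attained for all regular data.*

*(b) It is attained for a nonmeagre set of regular data.*

*(c) $A$ has closed range and $V$ satisfies $\mathrm{Ext}(K,\delta)$ for some $K,\delta$.*

*When they hold, the constraints are equivalent to finitely many conditional moment equations along a finite filtration.*

*Proof.* Baire's theorem gives (a)⇒(b), Lemma 4 gives (b)⇒(c), and Lemma 5 gives (c)⇒(a). The last assertion is Theorem 1. ∎

**Theorem 3.** *If $1\le s(A)\le\infty$, then for all $u$ outside a meagre subset of $\mathcal P$,*
$$\alpha(u)\ge2s(A)-1.$$

*Proof.* Taking $0\ne f\in V$ shows that $\alpha\ge1$. If $1\le K<2s(A)-1$, the set $\{\alpha\le K\}$ is meagre by Lemma 4(ii) and Theorem 1. Take the union over rational $K$. ∎

## 6. THE CASE OF FLOWS ON A FOREST

Fix $s\ge1$. The words over $\mathbb N$ of lengths $1,\dots,s+1$ are the vertices of a forest, in which $w$ is joined to each $wj$. The roots have length $1$ and the leaves have length $s+1$. Identify an edge with its lower endpoint, and let $T$ be the set of edges, with counting measure.

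Let $I$ be the set of vertices that are not leaves. Define the flow balance operator $A_s:\ell^1(T)\to\ell^1(I)$ by
$$(A_sp)(w)=\sum_jp(wj)-p(w),$$
where $p(w)=0$ for a root. Then $(A_s^*x)(wj)=x(w)-x(wj)$, with $x=0$ on leaves. Since $\|x\|\le s\|A_s^*x\|$, the operator $A_s$ is onto. It is thus irreducible in the sense of [1].

**Theorem 4.** *We have $s(A_s)=s$. For this operator, (B) is attained for all regular data, and $\alpha(u)\le2s-1$ for every $u\in\mathcal P$, with equality outside a meagre set.*

*Proof.* We first verify $\mathrm{Ext}(2s-1,1)$. Suppose that $|A_s^*x|\le a$ on a set $E$ of edges. Consider the connected components of the subforest with edge set $E$. On a component containing a leaf, put $x'=x$. On any other component, obtain $x'$ by subtracting the value of $x$ at its top vertex. Then $x'$ vanishes on leaves, and $A_s^*x'=A_s^*x$ on $E$.

Let $wj\notin E$, where $w$ has length $k$. Since $wj$ is the top of its component, $|x'(wj)|\le(s-k)a$. The path from $w$ to a leaf or to the top of its component has at most $(k-1)+s$ edges, so $|x'(w)|\le(k-1+s)a$. Hence $\|A_s^*x'\|\le(2s-1)a$. Lemma 5 gives attainment and the upper bound.

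For $1\le k\le s$, let $\mathcal G_k$ be generated by the first $k$ letters, with shorter words as singletons. Let $h_k$ be $1$ on edges of length $k+1$, $-1$ on edges of length $k$, and $0$ elsewhere. These give $s$ stages.

We prove by induction that fewer stages are impossible. The operator $A_1$ has infinite rank, so $s(A_1)=1$. Let $s\ge2$, and suppose that $A_s$ has $s-1$ stages. Put $N=\ker A_s$, and let $N'\supset N$ be the solution space obtained by omitting the equations in $H_0$. Then $N'/N$ is finite-dimensional, and $N'$ is stable under multiplication by $1_B$ for $B\in\mathcal G_1$.

Let $T_i$ be the edge set of the tree with root $i$. Since $N$ splits over these trees, there is an $i$ with $N'\cap\ell^1(T_i)\subset N$. Each path between two leaves of this tree supports a vector of $N$ with minimal support. Therefore every $B\in\mathcal G_1$ contains that path or misses it. Any two edges of $T_i$ are linked by a chain of such paths, so $\mathcal G_1$ is trivial on $T_i$.

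Restrict the system to functions supported on words of length at least $3$ beginning with $i$. Stage $1$ now consists of finitely many scalar equations, so the restricted system has $s-2$ stages. Deleting the first letter identifies it with $A_{s-1}$, contrary to the induction hypothesis.

Thus $s(A_s)=s$, and generic equality follows from Theorem 3. ∎

The constants in Theorems 1 and 3 are therefore best possible, and every finite number of stages occurs.

## 7. FURTHER CONSEQUENCES

We return first to the closing remark of [1].

**Corollary.** *Let $Y$ be a Hilbert space, or any reflexive space, and let $A$ have infinite rank. Then (B) is unattained for all regular data outside a meagre set.*

*Proof.* Otherwise Theorem 2 applies. Then $V$ is isomorphic to a quotient of $Y^*$, so it is reflexive. Since $V$ is infinite-dimensional, so is one of the finitely many spaces $L^\infty(\mathcal G_k)h$. That space contains infinitely many disjointly supported nonzero functions. They span a copy of $c_0$, a contradiction. ∎

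Having finitely many stages is not by itself sufficient for attainment. On $\mathbb N\times\{0,1\}$, the operator $(Ap)(n)=p(n,0)+p(n,1)/n$ is onto $\ell^1$ and has one stage. The sets $D=\{(n,0)\}$ show that it satisfies no condition $\mathrm{Ext}(K,\delta)$.

The structure theorem does give an exact description. Apart from finitely many scalar equations, the system must obey one bound for all priors.

**Proposition.** *Problem (B) is attained for all regular data if and only if $A$ has closed range and $V$ contains a weak\*-closed subspace $W$ of finite codimension satisfying $\mathrm{Ext}(K,1)$ for some $K$.*

*Proof.* Assume attainment, and take $K,\delta$ and the stages from Theorem 2. Put $B_0=T$. For $k\ge1$, let $B_k$ be the union of the finitely many atoms of $\mathcal G_k$ of measure greater than $\delta$. These sets decrease. Partition each $B_{k-1}\setminus B_k$ into finitely many $\mathcal G_k$-sets of measure at most $\delta$, and call all the pieces $D_1,\dots,D_r$. Put
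$$W=\bigoplus_{i=1}^r\{v\in V:v=0\text{ off }D_i\}.$$
Applying (1) within each piece shows that $W$ satisfies $\mathrm{Ext}(K,1)$. It is weak\*-closed, and it contains $\varphi h$ whenever $h\in H_k$ and $\varphi\in L^\infty(\mathcal G_k)$ vanishes on $B_k$. So it has finite codimension.

Conversely, write $V=W\oplus F$ with $F$ finite-dimensional. We claim that there are $\delta>0$ and $\Lambda$ such that
$$\|g\|\le\Lambda\|(w+g)1_{T\setminus D}\|\qquad(w\in W,\ g\in F,\ \mu(D)\le\delta).$$
Otherwise there are $D_n$ with $\mu(D_n)\to0$, unit vectors $g_n\to g$ in $F$, and $w_n\in W$ with $\|(w_n+g_n)1_{T\setminus D_n}\|\to0$. Extend $w_n$ from $T\setminus D_n$ by (1). This gives a bounded sequence in $W$ tending weak\* to $-g$, contrary to $W\cap F=\{0\}$.

Extending the $W$-part of $v\in V$ now gives $\mathrm{Ext}(K(1+\Lambda)+\Lambda,\delta)$, and Theorem 2 applies. ∎
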